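# How Many Questions per Annotator? The Minimax Regret of Risk-Aware Preference-Based Reinforcement Learning for a Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A main reason to make preference-based reinforcement learning (PbRL) risk-aware is to avoid policies that serve most users well and harm a minority. Existing regret bounds for quantile risk objectives assume one shared reward function, so they do not cover this case. We let each annotator have a private $d$-dimensional linear reward, drawn from an arbitrary unknown population, and answer at most $m$ comparisons. For CVaR and every other bounded spectral risk measure except the mean, we prove that the minimax regret over $K\ge m\ge d$ episodes is

$$\tilde\Theta\big(K^{2/3}+K\sqrt{d/m}\big),$$

up to horizon factors and the cost of learning the transitions. This holds when the horizon is at least logarithmic in $K$ and a pair of trajectories can be shown again, as in any deterministic environment. Without repetition, our bounds differ by at most a further $\sqrt d$.

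The result identifies a threshold. With about $d/\varepsilon^2$ questions per annotator, $\tilde O(dH/\varepsilon^2)$ comparisons find an $\varepsilon$-optimal policy. With $d^{1-c}$ questions per annotator, every algorithm needs $d^{\Omega(1/\sqrt\varepsilon)}$ annotators, even if it may ask for ratings or short rankings. For the mean, $O(\log K)$ questions per annotator already give $\sqrt K$ regret.

## 1 Introduction

Preference-based reinforcement learning trains an agent from comparisons between trajectories. It is the standard model for reinforcement learning from human feedback (RLHF). Most of its theory maximizes expected reward.

Zhao et al. (2024) introduced static and nested quantile risk objectives for PbRL and gave $\sqrt K$ regret bounds for both. One of their motivations is that a language model can be harmless on average and still harm a minority of its users. Their model, however, has a single reward function. Risk comes only from random transitions, and no user ever disagrees with another.

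We study the problem that this motivation describes. Users have different rewards, and the risk measure is applied to the reward of a random user on a random trajectory. The CVaR at level $\alpha$ then measures how the worst-off $\alpha$-fraction fares. Annotators are drawn from the same population and carry no group labels. The number $m$ of questions that one person will answer, which we call the *depth*, becomes a separate resource. The central question is whether many annotators who each answer a few questions can replace a few annotators who each answer many.

Three difficulties arise.

**The population is nonparametric.** Each reward has $d$ parameters, but the distribution of these parameters is arbitrary. A tail of that distribution is not determined by any fixed number of its moments.

**Answer noise resembles disagreement.** Estimation errors spread out the estimated rewards, and a risk measure treats this spread as real. The direct remedy learns $\varepsilon^{-2}$ annotators to accuracy $\varepsilon$ each, at a cost of $d\varepsilon^{-4}$ comparisons.

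**Comparing good policies does not show who is badly off.** Such comparisons reveal only reward differences. A tail objective also needs each person's reward level, which may require playing a poor reference policy.

Our contributions are as follows.

1. We give an algorithm for the static and nested objectives with unknown transitions and non-Markovian rewards. In repeatable problems, its regret has order $K^{2/3}+K\sqrt{d/m}$, plus a $\sqrt K$ term for the transitions (Theorem 4.1).
2. We prove that both terms are necessary for every Lipschitz quantile objective other than the mean (Theorem 4.4). The hard instances have two states, known deterministic transitions and additive rewards. The mean is a true exception (Theorem 4.2).
3. We prove that polynomially many annotators cannot make up for insufficient depth (Theorem 4.3). The proof allows full adaptivity, recalling earlier annotators, $n$-wise rankings, and arbitrary questions with short answers.

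The quantity $\sqrt{d/m}$ is the error of learning one person's reward from that person's answers alone. So in the worst case, a risk-aware learner cannot serve the population more accurately than it can learn an individual, up to logarithms.

## 2 Related Work

### 2.1 Preference-based Reinforcement Learning

Pacchiano et al. (2021) and Chen et al. (2022) prove regret bounds for trajectory comparisons under one preference model. Siththaranjan et al. (2024) and Chakraborty et al. (2024) argue for distributional and max-min objectives when users disagree. Gölz et al. (2025) show that one comparison per user does not identify average utility. Aiyer and Shao (2026) study how many repeated comparisons are needed to rank by average utility. Our Theorem 4.2 uses the same idea of repetition and is included for contrast.

The closest work is Ge et al. (2026). For unit-norm linear utilities and freely chosen query directions, they show that two comparisons per voter identify the whole population. They also estimate moments of fixed order from polynomially many voters. We use the reward normalization of PbRL and ask how the cost of optimizing a tail depends on depth. Theorem 4.3 shows that at small depth this cost is not polynomial in $d$ and $1/\varepsilon$.

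Ahmed and Ghasemi (2026) obtain a $K^{2/3}$ rate for Nash welfare in dueling bandits with a fixed finite set of users. That model has no depth constraint. The mechanism behind our $K^{2/3}$ term is the costly revealing action of partial monitoring (Cesa-Bianchi et al., 2006).

### 2.2 Risk-aware Reinforcement Learning

Bastani et al. (2022) bound the regret for static quantile objectives. Wang et al. (2023) and Chen (2026) obtain near-minimax bounds for static CVaR, and Du et al. (2023) treat nested CVaR. Zhao et al. (2024) and Ni and Lai (2026) study risk-aware learning from comparisons. None of these works has a latent reward for each user.

### 2.3 Origins of the Techniques

Tian et al. (2017) and Vinayak et al. (2019) estimate a population of coin biases from $m$ tosses per coin. This is the one-dimensional, non-interactive ancestor of our problem.

Our estimator uses multilevel Monte Carlo (Giles, 2008), which Bujok et al. (2015) and Giles and Haji-Ali (2019) applied to nested risk estimation. Our policy elimination follows Chen et al. (2022) and Zhao et al. (2024).

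Dagan and Shamir (2018) use planted parities to prove communication lower bounds for detecting correlations. Bounding the Fourier coefficients of a posterior by hypercontractivity follows Gavinsky et al. (2007). We add a way to make a parity decide the optimal policy under any non-neutral quantile objective, and a form of the bound for noisy adaptive comparisons.

## 3 Problem Set-up and Preliminary Analysis

### 3.1 Population PbRL MDP

The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state and unknown kernels $P=(P_h)_{h<H}$. A trajectory is a sequence $\xi=(s_1,a_1,\dots,s_H,a_H)$. Let $\Pi$ be the finite set of deterministic history-dependent policies, and let $P^\pi$ be the trajectory law under $\pi$.

A known embedding $\phi$ maps trajectories to $\mathbb R^d$, with $\|\phi(\xi)\|\le B$. A user with parameter $w$ has reward $r_w(\xi)=\langle\phi(\xi),w\rangle$.

**Assumption 3.1.** The population $\mu$ is an unknown distribution on
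$$\mathcal W=\{w:\ \|w\|\le\rho_w,\ |r_w(\xi)|\le1\text{ for all }\xi\}.$$
There is a known baseline policy $\pi_0\in\Pi$, such as declining to act, whose trajectories have $\phi=0$.

**Remark 3.2.** Some baseline is needed. Adding a personal constant to each user's reward changes no comparison, but it changes who is worst off.

Annotators are independent draws from $\mu$. In episode $k$, the learner chooses policies $\pi_{1,k},\pi_{2,k}$ and an annotator, new or old, who has answered fewer than $m$ questions. It observes independent trajectories $\xi^1,\xi^2$ of the two policies. An annotator with parameter $w$ prefers $\xi^1$ with probability
$$\sigma\big(r_w(\xi^1)-r_w(\xi^2)\big),\qquad \sigma(x)=1/(1+e^{-x}),$$
using fresh randomness for each answer. Throughout, $K\ge2$ and $1\le m\le K$. A point mass $\mu$ gives the model of Zhao et al. (2024) with the logistic link.

**Definition 3.3.** A problem is *repeatable* if the learner may spend an episode showing the previous pair of trajectories again. It is then charged again for the two policies that produced them.

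Every deterministic MDP is repeatable, since the learner can rerun the same policies.

### 3.2 Risk Measure

Let $G:[0,1]\to[0,1]$ be nondecreasing and $L_G$-Lipschitz, with $G(0)=0$ and $G(1)=1$. For $X\in[-1,1]$ with distribution function $F_X$ and quantile function $F_X^\dagger$, put
$$\Phi(X)=\int_0^1F_X^\dagger(\tau)\,dG(\tau)=1-\int_{-1}^1G(F_X(x))\,dx.\tag{1}$$
The mean corresponds to $G=\mathrm{id}$, and CVaR to $G(\tau)=\min\{\tau/\alpha,1\}$. Only the upper bound uses the next assumption.

**Assumption 3.4.** $G'$ has bounded variation. Equivalently, $G(\tau)=\int\min\{\tau,a\}\,\nu(da)$ for a finite signed measure $\nu$ on $(0,1]$. We write $\Lambda_G=|\nu|((0,1])$.

We have $\Lambda_G\ge L_G\ge1$. Every concave Lipschitz $G$ satisfies the assumption with $\Lambda_G=L_G$. The formula of Rockafellar and Uryasev (2002) for CVaR gives
$$\Phi(X)=\int\max_{b\in[-1,1]}\big\{ab-\mathbb E(b-X)_+\big\}\,\nu(da).\tag{2}$$

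**Static objective.** $V(\pi)=\Phi(r_w(\xi))$, where $w\sim\mu$ and $\xi\sim P^\pi$ are independent.

**Nested objective.** A complete trajectory $\xi$ has value $\Phi(r_w(\xi))$ with $w\sim\mu$. At a step $h<H$, the value of a history under $\pi$ is $\Phi$ of the value of the next history, whose new state is drawn from $P_h(\cdot\mid s_h,a_h)$. The value of the initial history is $V(\pi)$.

The two objectives coincide when transitions are deterministic. By (2), both depend on $\mu$ only through the *shortfall*
$$\psi(\xi,b)=\mathbb E_{w\sim\mu}(b-r_w(\xi))_+ .$$

Let $\mathcal B$ be the grid of mesh $1/K$ in $[-1,1]$. Given kernels $\hat P$ and an estimate $\hat\psi$ with values in $[0,2]$, define $\hat V(\pi)$ by substituting them for $P$ and $\psi$. Where $\hat\psi$ enters (2), the maximum is taken over $\mathcal B$. For the nested objective, the terminal values are clipped to $[-1,1]$.

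**Lemma 3.5.** Let $\Lambda=\Lambda_G$ for the static objective and $\Lambda=H\Lambda_G^H$ for the nested one. If $|\hat\psi(\xi,b)-\psi(\xi,b)|\le\mathrm{err}(\xi)$ for all $\xi$ and all $b\in\mathcal B$, then
$$|\hat V(\pi)-V(\pi)|\le4\Lambda\big(\mathbb E_{P^\pi}\mathrm{err}+\mathrm{TV}(P^\pi,\hat P^\pi)+1/K\big).$$

The proof is in Appendix B.1.

### 3.3 Objective

Let $V^\star=\max_{\pi\in\Pi}V(\pi)$. As in Zhao et al. (2024), both policies are charged:
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(2V^\star-V(\pi_{1,k})-V(\pi_{2,k})\big).$$

## 4 Population Risk-Aware PbRL Algorithm

### 4.1 Algorithm

The algorithm eliminates policies in phases. Each phase gives many annotators short interviews and a few annotators long ones. The long interviews correct the bias of the short ones.

Write $\mathsf h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Let $\mathcal C$ be the set of kernels $P'$ such that
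$$\mathsf h^2\big(P'_h(\cdot\mid s,a),\bar P_h(\cdot\mid s,a)\big)\le\beta/N_h(s,a)\quad\text{whenever }N_h(s,a)>0.$$
Here $N_h$ and $\bar P_h$ are the counts and empirical kernels from all earlier executions of Step 1 below. Set $R=\lceil4\ln K\rceil$ in repeatable problems and $R=1$ otherwise. The parameters $\beta,M,\epsilon_j,J$ are listed in Appendix A.

**Algorithm 1.** Start with $\Pi_0=\Pi$. For $j=0,\dots,J$:

1. While some $\pi\in\Pi_j$ and $P',P''\in\mathcal C$ have $\mathsf h^2(P'^\pi,P''^\pi)>2^{-j}$, play $(\pi,\pi)$ with a new annotator. Ignore the answer and update $\mathcal C$ with the first trajectory.
2. Fix any $\hat P\in\mathcal C$ (any kernel if $\mathcal C$ is empty) and any $\bar\pi\in\Pi_j$.
3. For $\ell=0,\dots,j$, recruit $M$ groups of $2^{j-\ell}$ new annotators. From each annotator obtain $\hat r=\mathrm{Interview}(2^\ell)$ and $\hat r'=\mathrm{Interview}(2^{\ell-1})$, with $\hat r'=0$ when $\ell=0$.
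4. Let $D_\ell(\xi,b)$ be the median, over the groups at level $\ell$, of the group average of $(b-\hat r(\xi))_+-(b-\hat r'(\xi))_+$.
5. Let $\hat\psi(\xi,b)$ be $b_++\sum_\ell D_\ell(\xi,b)$, clipped to $[0,2]$. Compute $\hat V$ from $(\hat P,\hat\psi)$.
6. Set $\Pi_{j+1}=\{\pi\in\Pi_j:\hat V(\pi)\ge\max_{\Pi_j}\hat V-2\epsilon_j\}$.

Afterwards, play any policy of $\Pi_{J+1}$ against itself, using new annotators. Stop as soon as $K$ episodes have been used.

**Interview$(n)$.** Set $\Sigma_1=\rho_w^{-2}I$. For $t=1,\dots,nd+n$:

- If $t\le nd$, play $(\pi_t,\bar\pi)$, where $\pi_t$ maximizes over $\Pi_j$ the uncertainty
$$\hat u_t(\pi)=\mathbb E_{\xi\sim\hat P^\pi,\ \xi'\sim\hat P^{\bar\pi}}\min\big\{1,\|\phi(\xi)-\phi(\xi')\|^2_{\Sigma_t^{-1}}\big\}.$$
- If $t>nd$, play $(\bar\pi,\pi_0)$.
- Show the resulting pair $R$ times in all. Let $x_t$ be its feature difference, and set $\Sigma_{t+1}=\Sigma_t+x_tx_t^\top$.

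Compute $\hat w$ as in Lemma B.2. Return $\hat r=\langle\phi(\cdot),\hat w\rangle$, clipped to $[-1,1]$.

Two features of the interview matter. The pairs do not depend on the answers, so fixed-design error bounds apply. Also, only a $1/(d+1)$ fraction of the questions use the baseline, which keeps $d$ out of the $K^{2/3}$ term in repeatable problems.

### 4.2 Analysis

The notation $\tilde O$ hides absolute constants and powers of $\iota=\ln(3KSAHd(1+B\rho_w))$.

**Theorem 4.1 (Regret upper bound).** Suppose Assumptions 3.1 and 3.4 hold. Let $\Gamma=\Lambda$ in repeatable problems and $\Gamma=\Lambda\sqrt d$ otherwise. For either objective, Algorithm 1 respects the depth limit and satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le\tilde O\Big(\Gamma K\sqrt{\tfrac dm}+(\Gamma^2H)^{1/3}K^{2/3}+\Gamma\sqrt{(dH+H^2S^2A)K}\Big).$$
With another choice of $J$, it finds an $\varepsilon$-optimal policy with probability at least $0.9$, using depth $\tilde O(\Gamma^2d/\varepsilon^2)$ and $\tilde O(\Gamma^2(dH+H^2S^2A)/\varepsilon^2)$ episodes, for any $\varepsilon\in(0,1]$. The terms $H^2S^2A$ are absent if $P$ is known.

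The proof is in Appendix B.4. The mean needs neither long interviews nor the baseline.

**Theorem 4.2 (The mean).** If $G=\mathrm{id}$, the problem is repeatable and $m\ge\lceil4\ln K\rceil$, then a variant of Algorithm 1 has expected regret $\tilde O(\sqrt{(dH+H^2S^2A)K})$.

The proof is in Appendix B.5.

The next theorem gives the learner more power than Section 3.1 does. A *logit question* presents any finite list of trajectories, and the annotator picks $\xi$ with probability proportional to $e^{r_w(\xi)}$. A comparison is one logit question. A Plackett–Luce ranking of $n$ trajectories is a sequence of $n-1$ of them.

**Theorem 4.3 (Lower bound on the number of annotators).** For each Lipschitz $G\ne\mathrm{id}$ there is $c_G>0$ with the following property. Let $L\ge2$ be even, $N\ge2$ and $0<\omega\le1/2$. There is a known deterministic MDP with two states, $N+1$ actions, $H=L$ and $d=LN$, together with $N^L$ populations.

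Consider any learner that asks at most $m$ questions of each of $U$ annotators and then outputs a policy. Averaged over the populations, the probability that its suboptimality is below $c_G\omega/L^2$ is at most
$$N^{-L}+eU\Big(\frac{1+\kappa m}{N}\Big)^{L/2}.\tag{3}$$
Here $\kappa=200\omega^2$ for logit questions. The bound also holds, for any $\kappa>0$, if the questions are arbitrary and each has at most $e^\kappa$ possible answers.

The proof is in Appendix C.2. Two choices of parameters show its meaning for a learner that must succeed with probability $1/2$.

- Fix $c>0$ and a small $\varepsilon$. Take $\omega=1/2$ and $L$ of order $\sqrt{c_G/\varepsilon}$. If $m\le d^{1-c}$, then for large $d$ the learner needs $d^{\Omega(1/\sqrt\varepsilon)}$ annotators. The implied constant depends on $c$ and $G$.
- Take $N\ge8$ and $\omega=\varepsilon L^2/c_G\le1/2$. At any depth up to $N/(1600\omega^2)=\Theta_G(d/(\varepsilon^2L^5))$, the learner needs $\Omega(2^L)$ annotators. This is only a factor of order $L^5$ below $d/\varepsilon^2$.

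**Theorem 4.4 (Regret lower bound).** Let $G\ne\mathrm{id}$ be Lipschitz, $d\ge2$ and $H\ge\log_2K+6$. For every learner there is a known deterministic MDP with $S=2$, $A\le d+1$ and $B\rho_w\le\sqrt d$, and a population, such that for both objectives
$$\mathbb E\,\mathrm{Regret}(K)\ge c_G\Big(K^{2/3}+\frac{K\min\{1,\sqrt{d/m}\}}{(\ln K)^{5/2}}\Big).$$
For every $H\ge1$, the same bound holds with $\sqrt{1/m}$ in place of $\sqrt{d/m}$.

The proof is in Appendix C.3. Since $\sqrt{dK}\le K\sqrt{d/m}$, Theorems 4.1 and 4.4 give the following.

**Corollary 4.5 (Minimax regret).** Fix $G\ne\mathrm{id}$ satisfying Assumption 3.4, and let $d\ge2$ and $H\ge\log_2K+6$. Over repeatable problems with known transitions, the minimax static regret is
$$\min\big\{K,\ K^{2/3}+K\sqrt{d/m}\big\},$$
up to logarithms, constants depending on $G$, and a factor of at most $\sqrt H$.

## 5 Conclusion

Risk-aware PbRL changes character when the risk is taken over people. Below a depth of about $d/\varepsilon^2$, recruiting polynomially many annotators does not suffice in the worst case. Above it, an arbitrary population can be handled with a number of comparisons that is nearly linear in $d$ and quadratic in $1/\varepsilon$. The algorithm that achieves this gives its longest interviews to only $\tilde O(H)$ annotators.

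The results have four limitations.

1. In stochastic problems that are not repeatable, the bounds differ by up to a further $\sqrt d$.
2. The dependence on $H$, $S$ and $G$ is not optimized. The nested bound is exponential in $H$, a kind of growth already seen for a single reward (Du et al., 2023).
3. Algorithm 1 is statistically efficient, but it searches over all policies. We report no experiments.
4. The upper bound assumes linear rewards, conditionally independent logistic answers and Assumption 3.4.

## Appendix A. Notation

The letter $C$ denotes a sufficiently large absolute constant, and $c_G,C_G$ denote positive constants depending only on $G$. Their values may change between occurrences. The parameters are fixed in the following order.

| Symbol | Value | Role |
|---|---|---|
| $\beta$ | $CS\iota$ | radius of $\mathcal C$ |
| $\gamma$ | $C\iota$ if repeatable, $26d$ otherwise | variance factor, at least $16$ |
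| $M$ | least odd integer above $CH\iota$ | number of groups |
| $\mathcal E$ | $C\Lambda\iota\sqrt{\gamma\iota}$ | error scale |
| $\epsilon_j$ | $\mathcal E2^{-j/2}$ | accuracy of phase $j$ |
| $Q$ | $C\iota^3(dH+H^2S^2A)$ | episodes in phase $j$, divided by $2^j$ |
| $Q_0$ | $C\iota^3H$ | the same for baseline episodes |
| $n^\star$ | $\min\{m/(3Rd),\ K/Q,\ (K\mathcal E/Q_0)^{2/3}\}$ | largest interview size |
| $J$ | $\lfloor\log_2n^\star\rfloor$ | last phase |

If $n^\star<1$, the algorithm plays arbitrarily with new annotators.

## Appendix B. Regret Upper Bound for Algorithm 1

### B.1 Proof of Lemma 3.5

The function $b\mapsto ab-\mathbb E(b-X)_+$ is 1-Lipschitz. Restricting its maximum to $\mathcal B$ therefore costs at most $1/K$. For $b\in\mathcal B$,
$$|\mathbb E_{\hat P^\pi}\hat\psi(\xi,b)-\mathbb E_{P^\pi}\psi(\xi,b)|\le\mathbb E_{P^\pi}\mathrm{err}+2\,\mathrm{TV}(P^\pi,\hat P^\pi).$$
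Integrating against $|\nu|$ proves the static case.

In the nested case, let $\Delta_h$ be the absolute error in the value of a history at step $h$. The same argument gives $\Delta_H\le\Lambda_G(\mathrm{err}(\xi)+1/K)$. By (1),
$$|\Phi(X)-\Phi(Y)|\le L_G\int|F_X-F_Y|\le L_G\min\{\mathbb E|X-Y|,\ 2\,\mathrm{TV}(X,Y)\}.$$
Hence
$$\Delta_h\le L_G\,\mathbb E_{P_h}\Delta_{h+1}+2L_G\,\mathrm{TV}(P_h,\hat P_h),$$
with both kernels evaluated at $(s_h,a_h)$.

Consider the law of the first $h+1$ states that uses $P$ before step $h$ and $\hat P_h$ at step $h$. Its distance from the corresponding marginal of $P^\pi$ is $\mathbb E_{P^\pi}\mathrm{TV}(P_h,\hat P_h)$. Its distance from that of $\hat P^\pi$ is at most $\mathrm{TV}(P^\pi,\hat P^\pi)$. So the first distance is at most $2\,\mathrm{TV}(P^\pi,\hat P^\pi)$. Unrolling the recursion and using $1\le L_G\le\Lambda_G$ finishes the proof. ∎

### B.2 Transition Estimation Error

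**Lemma B.1.** With probability at least $1-1/K$, we have $P\in\mathcal C$ at all times. In phase $j$, the expected number of Step 1 episodes that begin with $P\in\mathcal C$ is at most $CH^2S^2A\iota^22^j$.

*Proof.* The first claim follows from Lemmas D.1 and D.2, with a union bound over $(h,s,a)$ and over sample sizes up to $K$.

Suppose that $P\in\mathcal C$ and Step 1 plays $\pi$. By the triangle inequality, some $P'\in\mathcal C$ has $\mathsf h^2(P^\pi,P'^\pi)>2^{-j}/4$.

Replace $P'_h$ by $P_h$ for $h=1,2,\dots$ in turn. The $h$th replacement moves the trajectory law by a squared distance of exactly $\mathbb E_{P^\pi}\mathsf h^2(P_h,P'_h)$. The triangle and Cauchy–Schwarz inequalities give
$$\frac{2^{-j}}{4H}\le\mathbb E_{P^\pi}\sum_{h<H}\min\Big\{2,\frac{4\beta}{N_h(s_h,a_h)}\Big\}.$$
Over all Step 1 episodes, the realized sums on the right add up to at most $HSA(2+4\beta(1+\ln K))$. Taking expectations proves the second claim. ∎

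### B.3 Reward Estimation Error

**Lemma B.2.** Fix $w\in\mathcal W$ and $T\le K$ trajectory pairs with feature differences $x_1,\dots,x_T$. Suppose each pair is judged $R$ times, and let $\Sigma=\rho_w^{-2}I+\sum_tx_tx_t^\top$. There is an estimator $\hat w$ such that
$$\mathbb E\langle x,\hat w-w\rangle^2\le\gamma\|x\|^2_{\Sigma^{-1}}\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* **Repeatable case.** Code the answers on pair $t$ as signs $O_1,\dots,O_R$. Their mean is $\theta=\tanh(\langle x_t,w\rangle/2)$, so $|\theta|<0.77$ and $\langle x_t,w\rangle=2\sum_{i\text{ odd}}\theta^i/i$. Put
$$Y_t=2\sum_{i\le R,\ i\text{ odd}}\frac{O_1\cdots O_i}{i}.$$
Then $Y_t^2\le4(1+\ln R)^2\le C\iota$. The bias $b_t=\mathbb EY_t-\langle x_t,w\rangle$ satisfies $|b_t|\le7(0.77)^R\le7/K$.

Let $\hat w=\Sigma^{-1}\sum_tx_tY_t$ and $a_t=x^\top\Sigma^{-1}x_t$. Then
$$\langle x,\hat w-w\rangle=\sum_ta_t(Y_t-\mathbb EY_t)+\sum_ta_tb_t-\rho_w^{-2}x^\top\Sigma^{-1}w .$$
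Since $\sum_ta_t^2\le\|x\|_{\Sigma^{-1}}^2$, the first term has variance at most $C\iota\|x\|^2_{\Sigma^{-1}}$. The other two are at most $7\|x\|_{\Sigma^{-1}}$ and $\|x\|_{\Sigma^{-1}}$ in absolute value.

**General case.** Let $\mathcal L(w')$ be the negative log-likelihood plus $\|w'\|^2/(20\rho_w^2)$. Let $\hat w$ minimize it over the convex set $\mathcal W$. Since $\sigma'>1/10$ on $[-2,2]$, we have $\nabla^2\mathcal L\succeq\Sigma/10$ on $\mathcal W$. First-order optimality gives
$$\|\hat w-w\|_\Sigma\le10\|\nabla\mathcal L(w)\|_{\Sigma^{-1}}.$$
Here $\nabla\mathcal L(w)=\sum_t\zeta_tx_t+w/(10\rho_w^2)$, where the $\zeta_t$ are independent and centered, with variance at most $1/4$. Therefore $\mathbb E\|\hat w-w\|_\Sigma^2\le25d+1$. Cauchy–Schwarz finishes the proof. ∎

**Lemma B.3.** Suppose $n(d+1)\le K$ and $\mathsf h^2(P^\pi,\hat P^\pi)\le1/n$ for all $\pi\in\Pi_j$. For every $w\in\mathcal W$ and $\pi\in\Pi_j$, the output of Interview$(n)$ satisfies
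$$\mathbb E_{\xi\sim P^\pi}\,\mathbb E\,(\hat r(\xi)-r_w(\xi))^2\le C\gamma\iota/n.$$

*Proof.* Define $u_t$ as $\hat u_t$ with $P$ in place of $\hat P$. Two applications of Lemma D.1 to product laws give
$$u_t(\pi)\le2\hat u_t(\pi)+4/n\le2\hat u_t(\pi_t)+4/n\le4u_t(\pi_t)+12/n .$$
The sequence $u_t(\pi)$ is nonincreasing in $t$. Also, $u_t(\pi_t)$ is the conditional expectation of $\min\{1,\|x_t\|^2_{\Sigma_t^{-1}}\}$. Averaging over $t\le nd$ and applying Lemma D.3 gives
$$\mathbb E\,u_{nd+1}(\pi)\le C\iota/n.\tag{4}$$

Let $\Sigma$ be the final matrix, and let $y_1,\dots,y_n$ be the last $n$ feature differences. These are the features of independent trajectories of $\bar\pi$, and they are independent of $\Sigma_{nd+1}$. We claim that every $x\in\mathbb R^d$ satisfies
$$\min\{1,\|x\|^2_{\Sigma^{-1}}\}\le\frac4n+\frac4n\sum_{i=1}^n\min\{1,\|x-y_i\|^2_{\Sigma^{-1}}\}.\tag{5}$$

Let $I=\{i:\|x-y_i\|_{\Sigma^{-1}}\le1\}$. If $|I|<n/2$, the right side exceeds $1$. Otherwise let $\bar y$ be the average of the $y_i$ over $I$. Since $|I|\bar y\bar y^\top\preceq\Sigma$, we have $\|\bar y\|^2_{\Sigma^{-1}}\le2/n$. Now (5) follows from
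$$\|x\|_{\Sigma^{-1}}^2\le2\|\bar y\|_{\Sigma^{-1}}^2+\frac2{|I|}\sum_{i\in I}\|x-y_i\|_{\Sigma^{-1}}^2.$$

Apply (5) to $x=\phi(\xi)$ and use $\Sigma\succeq\Sigma_{nd+1}$ and (4). This gives $\mathbb E\min\{1,\|\phi(\xi)\|^2_{\Sigma^{-1}}\}\le C\iota/n$.

The pairs are chosen without using the answers, so Lemma B.2 applies conditionally on them. After clipping, the conditional squared error at $\xi$ is at most
$$\min\{4,\gamma\|\phi(\xi)\|^2_{\Sigma^{-1}}\}\le\gamma\min\{1,\|\phi(\xi)\|^2_{\Sigma^{-1}}\}.$$
Taking expectations proves the lemma. ∎

### B.4 Proof of Theorem 4.1

Assume first that $n^\star\ge1$.

**Depth and cost.** An annotator at level $\ell$ answers at most $3Rd2^\ell\le m$ questions. In particular, every interview has $n(d+1)\le K$.

The interviews of phase $j$ use at most $3(j+1)MRd2^j$ episodes. At most $2(j+1)MR2^j\le Q_02^j$ of these are baseline episodes. Adding the episodes counted in Lemma B.1 gives an expected total of at most $Q2^j$.

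**Accuracy of a phase.** Condition on the history up to Step 2 of phase $j$, and suppose $P\in\mathcal C$. Then $\mathsf h^2(P^\pi,\hat P^\pi)\le2^{-j}$ on $\Pi_j$. For this calculation, imagine that the phase is completed even if the episodes run out.

Let $\hat r_\ell$ be the output of Interview$(2^\ell)$ for a random annotator $w\sim\mu$, and let $\hat r_{-1}=0$. Put
$$e_\ell(\xi)=\mathbb E(\hat r_\ell(\xi)-r_w(\xi))^2,\qquad\psi_\ell(\xi,b)=\mathbb E(b-\hat r_\ell(\xi))_+ .$$
Lemma B.3 and $e_{-1}\le1$ give $\mathbb E_{P^\pi}e_\ell\le C\gamma\iota2^{-\ell}$ for $\pi\in\Pi_j$ and $-1\le\ell\le j$.

The differences averaged at level $\ell$ are i.i.d. with mean $\psi_\ell-\psi_{\ell-1}$. Both interviews in a difference concern the same person, so its second moment is at most $2(e_\ell+e_{\ell-1})$. By Lemma D.4, except with probability $e^{-M/8}$,
$$|D_\ell-(\psi_\ell-\psi_{\ell-1})|\le2\sqrt{2(e_\ell+e_{\ell-1})2^{\ell-j}}\quad\text{at a given }(\xi,b).$$
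There are at most $(J+1)^2(SA)^H(2K+1)$ choices of $(j,\ell,\xi,b)$. The choice of $M$ makes the total failure probability at most $1/K$.

The means telescope, $\psi_{-1}=b_+$, and $|\psi_j-\psi|\le\sqrt{e_j}$. So Lemma 3.5 applies with
$$\mathrm{err}=\sqrt{e_j}+\sum_{\ell=0}^j2\sqrt{2(e_\ell+e_{\ell-1})2^{\ell-j}}.$$
By Jensen's inequality, $\mathbb E_{P^\pi}\mathrm{err}\le C\iota\sqrt{\gamma\iota}\,2^{-j/2}$ for every $\pi\in\Pi_j$. Both $\mathrm{TV}(P^\pi,\hat P^\pi)$ and $1/K$ are at most $2^{-j/2}$. Hence
$$|\hat V(\pi)-V(\pi)|\le\epsilon_j\qquad\text{for all }\pi\in\Pi_j.\tag{6}$$

**Summing the regret.** With probability at least $1-2/K$, we have $P\in\mathcal C$ throughout and (6) holds in every completed phase. On this event an optimal policy is never eliminated. Every policy in $\Pi_{j+1}$ then has gap at most $4\epsilon_j$, so every policy in $\Pi_j$ has gap at most $6\epsilon_j$. The baseline has gap at most $2$. Thus
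$$\mathbb E\,\mathrm{Regret}(K)\le\sum_{j=0}^J\big(12Q2^j\epsilon_j+2Q_02^j\big)+8K\epsilon_J+8\le\frac{CK\mathcal E}{\sqrt{n^\star}},$$
where the last step uses $n^\star/2<2^J\le n^\star$ and the definition of $n^\star$.

If $n^\star<1$, the same bound holds because regret is at most $4K$. Finally,
$$\frac{K\mathcal E}{\sqrt{n^\star}}\le K\mathcal E\sqrt{\frac{3Rd}m}+\mathcal E\sqrt{QK}+Q_0^{1/3}(K\mathcal E)^{2/3},$$
and $\mathcal E=\tilde O(\Gamma)$. This is the stated regret bound.

**Finding an $\varepsilon$-optimal policy.** Let $J$ instead be the least integer with $4\epsilon_J\le\varepsilon$. Take $m=3Rd2^J$ and $K\ge40Q2^J$. The parameters depend on $K$ only logarithmically, so $K$ and $m$ can be chosen of the stated sizes.

By Markov's inequality, the probability that the good event holds but the phases are unfinished is at most $1/20$. The good event fails with probability at most $2/K\le1/20$. Otherwise every policy in $\Pi_{J+1}$ is $\varepsilon$-optimal.

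If $P$ is known, take $\mathcal C=\{P\}$ and drop $H^2S^2A$ from $Q$. ∎

### B.5 Proof of Theorem 4.2

Here $V(\pi)=\mathbb E_{P^\pi}r_{\bar w}(\xi)$, where $\bar w=\mathbb E_\mu w\in\mathcal W$. Replace Steps 3–5 of phase $j$ as follows.

Run $M$ independent copies of Interview$(2^j)$, omitting the baseline questions. Give each pair, with its $R$ repetitions, to a new annotator. Given the pairs, the variables $Y_t$ of Lemma B.2 are independent, and their means are within $7/K$ of $\langle x_t,\bar w\rangle$. The proof of that lemma therefore applies to $\bar w$.

For each $(\xi,\xi')$, estimate $r_{\bar w}(\xi)-r_{\bar w}(\xi')$ by $\langle\phi(\xi)-\phi(\xi'),\hat w\rangle$, clipped to $[-2,2]$. Let $e(\xi,\xi')$ be the mean squared error. By (4), its average under $P^\pi\times P^{\bar\pi}$ is at most $C\gamma\iota2^{-j}$.

By Lemma D.4 and a union bound, the median of the $M$ estimates has error at most $2\sqrt{e(\xi,\xi')}$ for all pairs and phases, except with probability $1/K$. Its average under $\hat P^\pi\times\hat P^{\bar\pi}$ then estimates $V(\pi)-V(\bar\pi)$ within $\epsilon_j$. This suffices for Step 6.

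The regret calculation of Appendix B.4, with no baseline episodes and $n^\star=K/Q$, gives $C\mathcal E\sqrt{QK}$. ∎

## Appendix C. Lower Bound of the Regret

### C.1 A Parity Changes Every Non-neutral Objective

**Lemma C.1.** Let $G\ne\mathrm{id}$ be Lipschitz, $L\ge2$ even and $0<\omega\le1/2$. There are a probability vector $(p_0,p_{1/2},p_1,\eta)$ and a sign $s$ with the following property.

Let $X$ equal $c\in\{0,\frac12,1\}$ with probability $p_c$. With probability $\eta$, let it equal $\frac12+\frac\omega L\sum_{i=1}^Lz_i$, where $z\in\{\pm1\}^L$. Write $X_0$ when $z$ is uniform, and $X_1$ when $z$ has density $1+s\prod_iz_i$ with respect to the uniform law. Then
$$\Phi(X_1)-\Phi(X_0)\ge c_G\,\omega/L^2 .$$

*Proof.* Put $\delta=\omega/L$. Let $F_0$ and $F_1=F_0+sD$ be the two distribution functions of $\frac12+\delta\sum_iz_i$. For $0\le j<L$ and $x-\frac12\in[\delta(2j-L),\delta(2j+2-L))$,
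$$D(x)=2^{-L}\sum_{i\le j}(-1)^i\binom Li=2^{-L}(-1)^j\binom{L-1}j .$$
Elsewhere $D=0$. It follows that $\int|D|=\delta$, that $\int D=0$, and that
$$\Big|\int_0^{1/2}D\Big|=2\delta\,2^{-L}\binom{L-2}{L/2-1}\ge\frac\delta{3\sqrt L}.\tag{7}$$

Choose $t\in(0,1)$ with $G(t)\ne t$. The average slopes of $G$ on $[0,t]$ and $[t,1]$ differ. By continuity, for some $t'\in(t,1)$ the average slopes on $I_1=[0,t]$ and $I_2=[t,t']$ differ by some $g>0$.

For $0\le y\le1-t'$, let $G_i(y)$ be the average of $G(a+y)$ over $a\in I_i$. Then $G_i'(y)$ is the average slope of $G$ on $I_i+y$. So $G_i'$ is $C_G$-Lipschitz and $|G_1'(0)-G_2'(0)|=g$.

For $a\in I_1$, $b\in I_2$ and $\eta\le1-t'$, take $(p_0,p_{1/2},p_1)=(a,\,b-a,\,1-b-\eta)$. The distribution function of $X_i$ is $a+\eta F_i$ on $[0,\frac12)$ and $b+\eta F_i$ on $[\frac12,1)$. By (1), the average of $\Phi(X_1)-\Phi(X_0)$ over uniform $(a,b)$ is
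$$-\int_0^{1/2}\big[G_1(\eta F_1)-G_1(\eta F_0)\big]-\int_{1/2}^1\big[G_2(\eta F_1)-G_2(\eta F_0)\big].$$
Linearizing $G_1$ and $G_2$ at $0$ shows that this is at least
$$-s\eta\,\big(G_1'(0)-G_2'(0)\big)\int_0^{1/2}D\ -\ C_G\eta^2\delta .$$

Choose $s$ to make the first term positive, and let $\eta=\min\{1-t',g/(6C_G)\}/\sqrt L$. By (7), the average is at least $\eta\delta g/(6\sqrt L)=c_G\omega/L^2$. Some pair $(a,b)$ does at least as well as the average. ∎

### C.2 Proof of Theorem 4.3

**The instance.** There is an active state and an absorbing state. At step 1, the action $\perp$ leads to the absorbing state and gives $\phi=0$. This is the baseline. At later steps $\perp$ is a copy of action $1$.

Every other policy follows a *path* $a\in[N]^L$ in the active state. Its feature vector is $\phi=\sum_he_{h,a_h}\in\mathbb R^{L\times N}$.

Take the quantities of Lemma C.1. With probability $p_c$ an annotator is *flat*, with all weights equal to $c/L$. With probability $\eta$ the annotator is *variable*, with
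$$w_{h,i}=\frac1{2L}+\frac\omega Lz_{h,i},\qquad z\in\{\pm1\}^{L\times N}.$$
All rewards lie in $[0,1]$, and we may take $B=\sqrt L$ and $\rho_w=\sqrt d/L$.

In the reference population $\mu_0$, the vector $z$ is uniform. For a path $v$, let $\chi_v(z)=\prod_hz_{h,v_h}$. In the population $\mu_v$, the vector $z$ has density $1+s\chi_v$.

Under $\mu_v$, the reward of path $v$ is distributed as $X_1$. Any other path misses a coordinate of $\chi_v$, so its reward is distributed as $X_0$. The baseline has value $0\le\Phi(X_0)$. Thus every choice other than $v$ has gap at least $c_G\omega/L^2$.

**Reduction to Fourier coefficients.** Condition on the learner's random seed, on which annotators are flat, and on their flat values. These have the same law in every population. Let $\mathbb P_0$ and $\mathbb P_v$ be the resulting laws of the transcript. Below, $u$ ranges over the variable annotators, and $\mathbb E_z$ and all norms refer to the uniform law.

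Each question is determined by the earlier answers. So, given all the vectors $z_u$, the probability of a transcript is a constant times $\prod_ug_u(z_u)$. Here $g_u(z)$ is the product of the probabilities of the answers of $u$.

Under $\mathbb P_0$ the posterior is therefore a product, with densities $f_u=g_u/\mathbb E_zg_u$. Writing $\hat f_u(v)=\mathbb E_z[f_u\chi_v]\in[-1,1]$, we get
$$\frac{d\mathbb P_v}{d\mathbb P_0}=\prod_u\big(1+s\hat f_u(v)\big)\ge1-\sum_u|\hat f_u(v)| .$$
Consequently
$$\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le\sum_u\mathbb E_0|\hat f_u(v)|.\tag{8}$$

**The posteriors stay spread out.** We claim that
$$\mathbb E_0\|f_u\|_2^2\le e^{\kappa m}.\tag{9}$$
Suppose that $u$ has current posterior $f$ and receives a question with answer law $q(\cdot\mid z)$. Under $\mathbb P_0$, the answer $o$ has conditional law $\bar q=\mathbb E_z[f(z)q(\cdot\mid z)]$. The new posterior is $f'(z)=f(z)q(o\mid z)/\bar q(o)$.

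Consider first a logit question. Two variable annotators differ by at most $2\omega$ on every trajectory. Hence $q(o\mid z)/\bar q(o)\in[e^{-4\omega},e^{4\omega}]$. This ratio has mean $1$ under $\bar q$, so its second moment is at most $1+(e^{4\omega}-1)^2\le1+200\omega^2$. Therefore $\mathbb E_o\|f'\|_2^2\le e^\kappa\|f\|_2^2$.

If $n_u$ counts the questions asked of $u$ so far, then $e^{-\kappa n_u}\|f\|_2^2$ is a supermartingale starting at $1$. Since $n_u\le m$, this proves (9).

For a question with at most $e^\kappa$ answers, we have $\|f'\|_\infty\le\|f\|_\infty/\bar q(o)$ and $\mathbb E_o[1/\bar q(o)]\le e^\kappa$. So $e^{-\kappa n_u}\|f\|_\infty$ is a supermartingale. Now (9) follows from $\|f\|_2^2\le\|f\|_\infty$.

**Hypercontractivity.** Let $f$ be a density and $0<\lambda\le1$. Since $\|f\|_{1+\lambda}\ge1$, Jensen's inequality under the law with density $f$ gives
$$\|f\|_{1+\lambda}\le\mathbb E_z[f\cdot f^\lambda]\le(\|f\|_2^2)^\lambda .$$
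The $\chi_v$ are $N^L$ distinct characters of degree $L$. By Cauchy–Schwarz and Lemma D.5,
$$\frac1{N^L}\sum_v|\hat f(v)|\le\Big(\frac1{N^L}\sum_v\hat f(v)^2\Big)^{1/2}\le(N\lambda)^{-L/2}(\|f\|_2^2)^\lambda .$$

Take $\lambda=1/(1+\kappa m)$. Combining this with (8), (9) and Jensen's inequality yields
$$\frac1{N^L}\sum_v\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le eU\Big(\frac{1+\kappa m}N\Big)^{L/2}.$$
Under $\mathbb P_0$, the probability that the output is $v$ averages to at most $N^{-L}$ over $v$. Adding the two bounds and removing the conditioning proves (3). ∎

### C.3 Proof of Theorem 4.4

It suffices to prove the two terms on separate instances. Unused coordinates and extra steps carry no reward. At most $K$ annotators are consulted.

**Hard instance 1: the depth term in high dimension.** Let $L$ be the least even integer with $2^L\ge12K$, so that $L\le H$. Suppose $d\ge8L$. Use the instance of Appendix C.2 with
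$$N=\lfloor d/L\rfloor\ge8,\qquad\omega=\min\Big\{\frac12,\sqrt{\frac N{1600m}}\Big\}.$$
Then $1+\kappa m\le N/4$, and (3) is at most $1/64+e/12<1/2$.

Each of the $2K$ played policies can be regarded as the learner's output. The regret averaged over $v$ is therefore at least
$$\frac{c_GK\omega}{L^2}\ge\frac{c_G'K\min\{1,\sqrt{d/m}\}}{(\ln K)^{5/2}}.$$

**Hard instance 2: the depth term in low dimension.** We prove a bound of $c_GK/(\sqrt m\,\ln^2K)$ for all $d\ge2$ and $H\ge1$. This covers the case $d<8L$ above, as well as the depth term in the last sentence of the theorem.

The first action chooses among the baseline, an arm $x$ and an arm $y$, with features $0,e_1,e_2$. Let $\omega=1/(2\sqrt m)$, and let $L$ be an even integer to be chosen.

In population $i\in\{0,1\}$, the reward of $x$ is distributed as $X_i$ of Lemma C.1. Everyone gives $y$ the reward $(\Phi(X_0)+\Phi(X_1))/2$. The two populations have different optimal arms, and each mistake costs at least $c_G\omega/(2L^2)$.

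Condition as in Appendix C.2. Inequality (8) holds with the single character $\chi=\prod_iz_i$. Fix a variable annotator $u$, whose reward for $x$ is $\frac12+\zeta$ with $\zeta=\frac\omega L\sum_iz_i$.

Let $\mathbb Q$ be the transcript law in which $u$ has $\zeta=0$ and everyone else follows population $0$. Put
$$g(\zeta)=\prod_t\frac{q_t(o_t\mid\zeta)}{q_t(o_t\mid0)}=\sum_{j\ge0}c_j\zeta^j ,$$
where the product runs over the questions asked of $u$.

Each answer probability is either constant or of the form $\sigma(c\pm\zeta)$ with $|c|\le1/2$. It is therefore holomorphic and uniformly bounded on $|\zeta|\le2$. For complex $|\zeta|\le1$,
$$\sum_o\frac{|q_t(o\mid\zeta)|^2}{q_t(o\mid0)}=1+\frac{|q_t(1\mid\zeta)-q_t(1\mid0)|^2}{q_t(1\mid0)\,q_t(0\mid0)}\le1+C|\zeta|^2 .$$
Hence $\mathbb E_{\mathbb Q}|g(\zeta)|^2\le e^C$ on the circle $|\zeta|=m^{-1/2}$. Cauchy's formula then gives $\mathbb E_{\mathbb Q}|c_j|\le Cm^{j/2}$.

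We have $d\mathbb P_0/d\mathbb Q=\mathbb E_zg$ and $f_u=g/\mathbb E_zg$. Also $\mathbb E_z[\chi\zeta^j]=0$ for $j<L$. Therefore
$$\mathbb E_0|\hat f_u|=\mathbb E_{\mathbb Q}\big|\mathbb E_z[\chi g]\big|\le\sum_{j\ge L}Cm^{j/2}\omega^j\le C2^{-L}.$$

With $L=\log_2K+O(1)$, inequality (8) gives $\mathrm{TV}\le1/2$. For each played policy, the probabilities of a mistake under the two populations then sum to at least $1/2$. One of the populations has regret at least $c_GK\omega/(4L^2)$.

**Hard instance 3: the $K^{2/3}$ term.** Use the same three actions. Since $G$ is Lipschitz and is not the identity, it has points of differentiability $0<a<b<1$ with $G'(a)\ne G'(b)$.

Let $p=\frac12\min\{a,b-a,1-b\}$. For $|\theta|\le p/2$, define $\mu_\theta$ by the following table.

| $7(r(x),r(y))$ | $(1,1)$ | $(2,3)$ | $(3,2)$ | $(4,4)$ | $(5,6)$ | $(6,5)$ | $(7,7)$ |
|---|---|---|---|---|---|---|---|
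| mass | $a-p$ | $p-\theta$ | $p+\theta$ | $b-a-2p$ | $p+\theta$ | $p-\theta$ | $1-b-p$ |

By (1),
$$V(x)-V(y)=\tfrac17\big[G(a+\theta)-G(a-\theta)-G(b+\theta)+G(b-\theta)\big].$$
This is odd in $\theta$ and equals $\frac27(G'(a)-G'(b))\theta+o(\theta)$.

Take $\theta=c_0K^{-1/3}$, where $c_0>0$ is small and depends only on $G$. Then $\mu_\theta$ and $\mu_{-\theta}$ have different optimal arms, with gap at least $c_G\theta$. The baseline has gap at least $1/7$.

Give the learner $r(x)-r(y)$ for every annotator in advance. The law of this difference does not depend on $\theta$. Also reveal an annotator's full parameter the first time that annotator is shown the baseline. The learner can simulate every answer from this information.

Given the difference, a revealed parameter has KL divergence at most $6\theta^2/p^2$ between the two populations. Indeed, the two conditional laws are either identical or Bernoulli with parameters $\frac12\pm\frac\theta{2p}$. If $T_0$ counts the episodes that use the baseline, the chain rule gives
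$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{-\theta})\le6\theta^2\,\mathbb E_\theta T_0/p^2 .$$

If $\mathbb E_\theta T_0\ge K^{2/3}$, the regret under $\mu_\theta$ is at least $K^{2/3}/7$. Otherwise the divergence is at most $1/2$ for small $c_0$, and Pinsker's inequality gives $\mathrm{TV}\le1/2$. As in the previous instance, one population then has regret at least $c_GK\theta/2$, which has order $K^{2/3}$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Hellinger distance).** The distance $\mathsf h$ is a metric, $\mathsf h^2$ is subadditive over products, and $\mathrm{TV}^2\le\mathsf h^2\le\min\{2,\mathrm{KL}\}$. For $0\le f\le1$,
$$\mathbb E_pf\le2\,\mathbb E_qf+2\,\mathsf h^2(p,q).$$

The first statements are standard. The last follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

**Lemma D.2 (Method of types; Cover and Thomas, 2006, Theorem 11.2.1).** If $\bar p$ is the empirical law of $n$ independent samples from a distribution $p$ on $S$ points, then
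$$\Pr\big(\mathrm{KL}(\bar p\,\|\,p)>\beta/n\big)\le(n+1)^Se^{-\beta}.$$

**Lemma D.3 (Elliptical potential; Abbasi-Yadkori et al., 2011, Lemma 11).** If $\Sigma_t=\lambda I+\sum_{i<t}x_ix_i^\top$, where $x_i\in\mathbb R^d$ and $\|x_i\|\le B'$, then
$$\sum_{t\le T}\min\{1,\|x_t\|^2_{\Sigma_t^{-1}}\}\le2d\ln\big(1+TB'^2/(d\lambda)\big).$$

**Lemma D.4 (Median).** Let $M$ be odd, and let $Z_1,\dots,Z_M$ be independent with $\mathbb E(Z_i-z)^2\le v$. Their median is within $2\sqrt v$ of $z$ with probability at least $1-e^{-M/8}$.

Indeed, each $Z_i$ misses this interval with probability at most $1/4$. Hoeffding's inequality bounds the probability that half of them do.

**Lemma D.5 (Bonami–Beckner inequality; O'Donnell, 2014, Chapter 9).** For $f:\{\pm1\}^n\to\mathbb R$ and $0\le\lambda\le1$,
$$\sum_{T\subseteq[n]}\lambda^{|T|}\Big(\mathbb E_z\Big[f(z)\prod_{i\in T}z_i\Big]\Big)^2\le\|f\|_{1+\lambda}^2 .$$
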